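# An Exact Convergence Threshold for Generalized Majorization-Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Majorization-Minimization (G-MM) minimizes a non-convex function through upper bounds that need not touch it. Its convergence theorem asserts that the iterates always converge. This is false, and the standard tools for repairing it assume a Kurdyka–Łojasiewicz (KL) inequality. We determine when the assertion holds for $C^2$ objectives, with no such assumption. Each objective has a *critical condition number* $\kappa^*\in[1,\infty]$, defined by its continuous descent curves. Suppose the Hessians of the bounds lie between $mI$ and $MI$, the Hessian of the objective is at most $mI$, and the progress coefficient is $\eta$. Then every run converges if
$$\frac{(1+\sqrt{1-\eta})^2}{\eta}\cdot\frac Mm<\kappa^*,$$
and some run has no limit if the reverse strict inequality holds. Every value of $\kappa^*$ occurs. Convergence for all parameters is equivalent to $\kappa^*=\infty$, a condition strictly weaker than the KL inequality.

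## 1 Introduction

Many learning algorithms minimize a non-convex function by repeatedly minimizing a simpler upper bound. In Majorization-Minimization (MM), each bound must touch the objective at the current iterate. Naderi et al. (2019) introduced G-MM, in which a bound only has to close a fraction $\eta$ of the gap left by its predecessor.

Their Theorem 1 states that, for a continuous objective with compact sublevel sets and $m$-strongly convex bounds, the gap tends to zero and the iterates converge. Their Theorem 2 adds that the limit is stationary when the objective is $C^1$ and the bounds have uniformly bounded Hessians. The claim about the gap is correct. Convergence of the iterates, however, is deduced from boundedness and vanishing steps, which do not imply it. It can fail under the hypotheses of both theorems.

We find the exact condition under which the iterates converge on a $C^2$ objective. We show that a non-convergent run has the same limit set as a continuous curve that descends at a controlled angle to the negative gradient. We compute the best angle and prove a converse. The result also gives the exact price of dropping the touching constraint: it multiplies the condition number of the bounds by $(1+\sqrt{1-\eta})^2/\eta$.

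### 1.1 Related Work

Bounded gradient trajectories of smooth functions need not converge (Palis & de Melo, 1982). The usual remedy is the inequality of Łojasiewicz (1963) and Kurdyka (1998). Absil et al. (2005) used it to prove convergence of curves satisfying an angle condition, and of discrete descent methods. We take the angle condition from their work, and our examples are variants of their "Mexican hat". Attouch et al. (2013) gave a general nonsmooth KL framework, and Bolte & Pauwels (2016) treated MM.

The objective values in G-MM need not decrease, so the closest results concern non-monotone methods. Qian et al. (2024) analyze Zhang–Hager averaging, which resembles the G-MM threshold. Qiu et al. (2024) and Xu et al. (2026) allow approximate descent, the latter with approximate subgradients. All three give sufficient conditions that include a KL inequality. Unlike several of these works, we require a $C^2$ objective. In that class we remove the KL assumption and prove a matching necessary condition. We know of no earlier threshold of this kind, even for MM.

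Three ingredients have precedents. Lemma 2 is in the spirit of the dominant-mode lemma of Merle & Zaag (1998). Lemma 3 adds up interpolation inequalities, as in performance estimation (Taylor et al., 2017). Finally, the factor $(1+\rho)/(1-\rho)$ appears in the rate of de Klerk et al. (2017) for exact line search on strongly convex functions with relative gradient error $\rho$. The same factor arises here with $\rho=\sqrt{1-\eta}$.

## 2 Optimization Framework

Throughout, $F:\mathbb R^d\to\mathbb R$ is $C^2$ and has compact sublevel sets.

### 2.1 Progress Measure

Fix $\eta\in(0,1]$ and $w_0$, and set $v_0=F(w_0)$. At iteration $t\ge1$, G-MM selects any bound $b_t\ge F$ with $b_t(w_{t-1})\le v_{t-1}$, and sets
$$w_t=\operatorname{argmin}b_t,\qquad d_t=b_t(w_t)-F(w_t),\qquad v_t=b_t(w_t)-\eta d_t. \tag{1}$$
MM is the case $\eta=1$. We omit the stopping test and study the infinite sequence.

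### 2.2 Bound Construction

An *$(m,M,\eta)$-run* is a sequence generated by (1) with $C^2$ bounds satisfying $mI\preceq\nabla^2b_t\preceq MI$, where $0<m\le M$. The bounds may be chosen in any way, including at random or by a bias function.

Strong convexity alone does not suffice, even for $F(w)=\|w\|^2$ on $\mathbb R^2$. Let $w_t$ have polar angle $\sum_{j\le t}1/j$ and radius $\prod_{j\le t}\cos(1/j)$. The line $\Lambda_t$ through $w_{t-1}$ and $w_t$ is perpendicular to $w_t$. Hence $b_t=F+2\operatorname{dist}(\cdot,\Lambda_t)$ touches $F$ at $w_{t-1}$ and is minimized at $w_t$. The radii have a positive limit and the angles diverge, so the iterates accumulate on a circle. This contradicts Theorem 1 of Naderi et al. (2019).

### 2.3 Critical Condition Number

For $c\in(0,1]$, a locally Lipschitz curve $\gamma:[0,\infty)\to\mathbb R^d$ is *$c$-steep* if it contains no stationary point of $F$ and
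$$-\langle\nabla F(\gamma),\gamma'\rangle\ge c\,\|\nabla F(\gamma)\|\,\|\gamma'\|\quad\text{almost everywhere.}$$
For $\kappa\ge1$ let $c(\kappa)=2\sqrt\kappa/(1+\kappa)$, a decreasing function. Define
$$\kappa^*=\inf\{\kappa\ge1:\ \text{some $c(\kappa)$-steep curve has no limit}\},$$
with $\inf\emptyset=\infty$.

By the Kantorovich inequality, $c(\kappa)$ is the smallest cosine between a vector and its image under a positive definite matrix of condition number $\kappa$. Thus $\kappa^*$ measures how much time-varying preconditioning the gradient flow tolerates before it can fail to converge. It depends only on $F$, and is unchanged when $F$ is multiplied by a positive constant.

The corresponding quantity for the algorithm is
$$\kappa_\eta=\frac Mm\cdot\frac{1+\rho}{1-\rho}=\frac{(1+\rho)^2}{\eta}\cdot\frac Mm,\qquad \rho=\sqrt{1-\eta}.$$

## 3 Convergence of G-MM

Theorem 1 gives convergence below the threshold, and Theorem 2 gives failure above it. Both are proved in the appendix.

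**Theorem 1.** *Suppose that one of the following holds:*

*(i) $\kappa_\eta<\kappa^*$, and $\nabla^2F\preceq mI$ at every stationary point;*

*(ii) $4M/(\eta m)<\kappa^*$.*

*Then every $(m,M,\eta)$-run converges to a stationary point of $F$, and $d_t\to0$.*

**Theorem 2.** *Suppose that $\kappa_\eta>\kappa^*$ and $\nabla^2F\preceq mI$ on $\mathbb R^d$. Then some $(m,M,\eta)$-run with quadratic bounds has no limit.*

The hypothesis $\nabla^2F\preceq mI$ says that every $m$-strongly convex function tangent to $F$ is an upper bound. Under it, the theorems decide every case except $\kappa_\eta=\kappa^*$. Condition (ii) does without this hypothesis and loses a factor of at most four.

The proofs also show that both theorems remain true if convergence is replaced by finite length, in the statements and in the definition of $\kappa^*$.

**Corollary 3.** *Suppose $\nabla^2F\preceq LI$ on $\mathbb R^d$ for some $L>0$. The following are equivalent:*

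1. *$\kappa^*=\infty$.*
2. *Every $(m,M,\eta)$-run converges, for all $m,M,\eta$.*
3. *Every $(m,M,1)$-run converges, for all $m,M$.*
4. *Every $(L,L,\eta)$-run converges, for all $\eta$.*

*Proof.* Theorem 1(ii) shows that 1 implies 2, which implies 3 and 4. If $\kappa^*<\infty$, apply Theorem 2 with $m=L$. Taking $\eta=1$ and $M$ large refutes 3. Taking $M=L$ and $\eta$ small refutes 4. ∎

## 4 Derived Convergence Criteria

We now estimate $\kappa^*$ for several classes of objectives. A curve without a limit has infinite length. By Lemma 1 in the appendix, all limit points of a steep curve of infinite length are stationary.

### 4.1 KL Objectives

The KL inequality at $x$ requires that $\varphi'(F-F(x))\|\nabla F\|\ge1$ at all points near $x$ where $F>F(x)$. Here $\varphi$ is continuous on some $[0,\delta)$, vanishes at $0$, and has a positive continuous derivative on $(0,\delta)$.

If this holds at every stationary point, then $\kappa^*=\infty$, by the classical argument. Indeed, let $x$ be a limit point of a $c$-steep curve of infinite length. Near $x$, the length of each arc is at most $1/c$ times the decrease of $\varphi(F-F(x))$ along it. The curve is therefore eventually trapped near $x$ and has finite length, a contradiction.

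### 4.2 Approximately Aligned Potentials

The KL inequality supplies a potential whose gradient is parallel to $\nabla F$. An approximately parallel gradient is enough for a range of parameters.

**Proposition 4.** *Let $N$ be an open set containing the set $Z$ of stationary points. Let $V$ be $C^1$ and bounded below on $N\setminus Z$. Suppose that $\|\nabla V\|\ge1$ there, and that the angle between $\nabla V$ and $\nabla F$ is at most $\omega\in(0,\pi/2)$. Then $\kappa^*\ge\cot^2(\omega/2)$.*

*Proof.* If $1\le\kappa<\cot^2(\omega/2)$, then $c(\kappa)>\sin\omega$, so $\omega+\arccos c(\kappa)<\pi/2$. A $c(\kappa)$-steep curve of infinite length eventually stays in $N$. There $V$ decreases at least at a fixed positive rate per unit length, which is impossible. ∎

### 4.3 Every Threshold Occurs

Use polar coordinates $(1+u,\vartheta)$ in the plane. Let $\beta$ be either a constant $\beta\ge0$ or the function $\beta(u)=1/u$. Set $F=0$ on the closed unit disc. For $u>0$ set
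$$F=e^{-\Psi}+\Theta(u),\qquad \Psi=\frac1u-A\sin\Big(\frac1u-\vartheta\Big),\qquad A=\frac1{1+u^2\beta}.$$
Here $\Theta$ is smooth and nondecreasing, vanishes for $u\le1/8$, is quadratic for large $u$, and satisfies $\Theta'>|\partial_ue^{-\Psi}|$ for $u\ge1/4$. Then $F$ is $C^\infty$, with compact sublevel sets and bounded Hessian.

**Proposition 5.** *For constant $\beta$, we have $\kappa^*=(\beta+\sqrt{1+\beta^2})^2$. For $\beta=1/u$, we have $\kappa^*=\infty$, although the KL inequality fails at every point of the unit circle.*

*Proof.* Since $(1-A)/u^2=A\beta$ and $|A'|\le2uA\beta$,
$$-\partial_u\Psi\ge A\beta(1-2u),\qquad|\partial_\vartheta\Psi|\le A.$$
If $\beta>0$, the stationary set is therefore the unit disc. For $u<1/8$, the angle between $\nabla F$ and the outward radius has tangent at most $1/(\beta(1-2u))$. Apply Proposition 4 with $V=u$ on shrinking neighborhoods of the disc. This gives the claimed lower bounds on $\kappa^*$. For $\beta=0$ the lower bound is trivial.

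On the spiral $\vartheta=1/u$ we have $-\partial_u\Psi=A\beta$ and $\partial_\vartheta\Psi=A$. As $\vartheta\to\infty$, the tangent of the spiral approaches the angular direction. For constant $\beta$, its cosine with $-\nabla F$ tends to
$$(1+\beta^2)^{-1/2}=c\big((\beta+\sqrt{1+\beta^2})^2\big).$$
The spiral has no limit, so this proves the upper bound.

For $\beta=1/u$, on a tail of the spiral we have $F=e^{-\vartheta}$ and $\|\nabla F\|\le2\vartheta F$. A KL inequality at a point of the circle would give $-\frac{d}{d\vartheta}\varphi(F)\ge1/(2\vartheta)$ on a fixed fraction of every late turn. Since $\varphi(F)$ decreases along the spiral, integration contradicts $\varphi\ge0$. ∎

In particular, fix any $m\le M$ and $\eta<1$. Choose $\beta$ with $M/m<\kappa^*<\kappa_\eta$, and scale $F$ so that $\nabla^2F\preceq mI$. On this objective every $(m,M,1)$-run converges, while some $(m,M,\eta)$-run does not. Any relaxation of the touching constraint can therefore destroy convergence.

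## 5 Conclusion

For $C^2$ objectives with $\nabla^2F\preceq mI$, convergence of G-MM is decided by comparing $\kappa_\eta$, which depends only on the algorithm, with $\kappa^*$, which depends only on the objective. When $\kappa=M/m<\kappa^*<\infty$, the critical progress coefficient is $4\kappa\kappa^*/(\kappa+\kappa^*)^2$.

We leave open the boundary case $\kappa_\eta=\kappa^*$ and the exact threshold when the curvature of $F$ exceeds $m$. Our proofs use continuity of the Hessian, so they do not cover nonsmooth objectives such as that of $k$-means.

# Appendix

Appendix A turns a run into a steep curve and proves Theorem 1. Appendix B turns a steep curve into a run and proves Theorem 2.

## A Proof of Convergence

### A.1 Descent Sequences

A bounded sequence $(w_t)_{t\ge1}$ is a *descent sequence* if there are numbers $E_t$ and $\sigma_t\ge0$, with $\sigma_t\to0$, and a constant $C_0>0$ such that
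$$\begin{aligned}E_t-E_{t+1}&=\sigma_t^2,&|E_t-F(w_t)|&\le C_0\sigma_t^2,\\ \|w_{t+1}-w_t\|&\le C_0\sigma_t,&\|\nabla F(w_t)\|&\le C_0\sigma_t.\end{aligned}\tag{2}$$
Its set $\Omega$ of limit points is compact and consists of stationary points.

**Lemma 1.** *(a) Every run is a descent sequence, and $d_t\to0$. (b) Every $c$-steep curve of infinite length can be sampled to give a descent sequence of infinite length with the same limit set.*

*Proof.* (a) Put $E_t=b_t(w_t)$. Strong convexity and $b_{t+1}(w_t)\le v_t$ give
$$\sigma_t^2:=E_t-E_{t+1}\ge\eta d_t+\tfrac m2\|w_{t+1}-w_t\|^2.$$
Since $F(w_t)\le E_t\le F(w_0)$, the run is bounded and $\sigma_t\to0$. Let $L$ bound both $\|\nabla F\|$ and $\|\nabla^2F\|$ within distance $1$ of the run. For $\|y\|\le1$,
$$\langle\nabla F(w_t),y\rangle-\tfrac L2\|y\|^2\le F(w_t+y)-F(w_t)\le d_t+\tfrac M2\|y\|^2.$$
Taking $y=\nabla F(w_t)/(L+M)$ gives $\|\nabla F(w_t)\|^2\le2(L+M)d_t$. This proves (2).

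(b) The curve stays in a sublevel set. Let $L>0$ bound $\|\nabla^2F\|$ on a ball containing it, and parametrize it by arc length. Starting from $\ell_1=0$, set
$$w_t=\gamma(\ell_t),\qquad r_t=\|\nabla F(w_t)\|,\qquad\ell_{t+1}=\ell_t+r_t/(2L).$$
Since $\nabla F\circ\gamma$ is continuous and never zero, $\ell_t\to\infty$. On the $t$-th arc and on its chord, $\|\nabla F\|$ lies in $[r_t/2,3r_t/2]$. With $E_t=F(w_t)$ we get $\sigma_t^2\ge cr_t^2/(4L)$, and (2) follows. The arc lengths tend to zero, so the limit sets agree. Each chord has length at least $\sigma_t^2/(3r_t/2)\ge\frac c3(\ell_{t+1}-\ell_t)$, so the sequence has infinite length. ∎

### A.2 Blow-ups

Fix a descent sequence of infinite length. For $x\in\Omega$, let $H_x=\nabla^2F(x)$, let $H_x^+$ be its pseudoinverse, and let $P_x$ be the orthogonal projection onto its kernel. We drop the subscript when the point is clear.

Suppose that $z_n\to x$, $r_n\to0^+$ and $\nabla F(z_n)/r_n\to a$. Then
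$$F_n(u):=\frac{F(z_n+r_nu)-F(z_n)}{r_n^2}\ \longrightarrow\ Q(u):=\langle a,u\rangle+\tfrac12\langle u,Hu\rangle \tag{3}$$
in $C^2$ on compact sets. Write $g=Pa$ and $\xi(u)=H^+\nabla Q(u)$. Direct computation gives
$$\nabla Q=g+H\xi,\qquad Q(u)=\langle g,u\rangle+\tfrac12\langle\xi,H\xi\rangle+Q_0,\qquad u-\xi(u)=Pu-H^+a, \tag{4}$$
where $Q_0$ is a constant.

The next lemma says that the kernel component of the gradient controls every quantity in (2).

**Lemma 2.** *For each $x\in\Omega$ there is $C_x$ such that, whenever $t$ is large enough and $w_t$ is close enough to $x$,*
$$P\nabla F(w_t)\ne0\quad\text{and}\quad\sigma_t\le C_x\|P\nabla F(w_t)\|.$$

*Proof.* Let $C_1=C_0+\frac12\|H^+\|C_0^2$, and choose $\theta\in(0,1)$ with $\theta^{-2}<1+1/C_1$. For each $t$, let $\tau=\tau(t)$ maximize $\theta^{|i-t|}\sigma_i$ over $i\ge1$. Then $\sigma_\tau>0$ and
$$\sigma_i\le\theta^{-|i-\tau|}\sigma_\tau\ \text{ for all }i,\qquad\sigma_i\le\theta^{|i-\tau|}\sigma_\tau\ \text{ for $i$ between $t$ and $\tau$.} \tag{5}$$
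In particular, $\sigma_t\le\sigma_\tau$ and $\|w_t-w_\tau\|\le C_0\sigma_\tau/(1-\theta)$. Also $\tau(t)\to\infty$. Otherwise one value of $\tau$ would occur for infinitely many $t$, and (5) would give finite length.

It suffices to bound $\|P\nabla F(w_t)\|/\sigma_{\tau(t)}$ away from zero. Suppose instead that this ratio tends to zero along $t_n\to\infty$ with $w_{t_n}\to x$. Put $\tau_n=\tau(t_n)$, $z_n=w_{\tau_n}$ and $r_n=\sigma_{\tau_n}$. Then $z_n-w_{t_n}=O(r_n)$ and $z_n\to x$. Since $P\nabla^2F$ is continuous and vanishes at $x$, we also have $P\nabla F(z_n)=o(r_n)$.

By (2), (5) and a diagonal argument, we may assume that (3) holds with $g=0$, and that for every $i\in\mathbb Z$,
$$\frac{w_{\tau_n+i}-z_n}{r_n}\to u_i,\qquad\frac{\sigma_{\tau_n+i}}{r_n}\to\bar\sigma_i,\qquad\frac{E_{\tau_n+i}-F(z_n)}{r_n^2}\to\bar E_i.$$
By (2) and (4), $|\bar E_i-Q_0|\le C_1\bar\sigma_i^2$. Hence $N_j=\sum_{|i|\le j}\bar\sigma_i^2$ satisfies
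$$N_j\le\bar E_{-j-1}-\bar E_{j+1}\le C_1(N_{j+1}-N_j).$$
Since $N_0=1$, we get $N_j\ge(1+1/C_1)^j$. But (5) gives $N_j\le(2j+1)\theta^{-2j}$, a contradiction for large $j$. ∎

Now take any $t_n\to\infty$ with $w_{t_n}\to x$, and put $z_n=w_{t_n}$ and $r_n=\|P\nabla F(z_n)\|$. For fixed $i\ge0$ and $t=t_n+i$, we have $w_t\to x$, and Lemma 2 gives
$$P\nabla F(w_{t+1})-P\nabla F(w_t)=o(\|w_{t+1}-w_t\|)=o(\|P\nabla F(w_t)\|).$$
By induction on $i$, $\|P\nabla F(w_{t_n+i})\|/r_n\to1$. Along a subsequence, therefore, (3) holds with $\|g\|=1$, and for all $i\ge0$,
$$(w_{t_n+i}-z_n)/r_n\to u_i,\qquad \sigma_{t_n+i}/r_n\to\bar\sigma_i\in[1/C_0,C_x].$$
We call such a limit a *blow-up at $x$*. Note that $u_0=0$.

Write $O_x(1)$ for a quantity bounded uniformly over all indices and all blow-ups at $x$. By (2), the vectors $u_{i+1}-u_i$, $\nabla Q(u_i)$ and $\xi(u_i)$ are $O_x(1)$. Then (2) and (4) give
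$$Q(u_K)=\langle g,u_K\rangle+O_x(1),\qquad\|Pu_K\|\ge-\langle g,u_K\rangle\ge K/C_0^2-O_x(1). \tag{6}$$
We call the descent sequence *$c$-aligned* if, for every $x\in\Omega$, every blow-up at $x$ and every $K$,
$$-\langle g,u_K\rangle\ge c\|Pu_K\|-O_x(1). \tag{7}$$

### A.3 The Angle of a Run

**Lemma 3.**

*(a) The sequence sampled from a $c$-steep curve in Lemma 1(b) is $c$-aligned.*

*(b) Every run of infinite length is $\sqrt{\eta m/M}$-aligned.*

*(c) If $\eta<1$ and $\nabla^2F\preceq mI$ on $\Omega$, such a run is $c(\kappa_\eta)$-aligned.*

*Proof.* (a) The arc from $w_{t_n}$ to $w_{t_n+K}$ has length $O(r_n)$, so $\|\nabla F\|\ge\|P\nabla F\|=(1+o(1))r_n$ on it. Integrating the steepness inequality gives $-Q(u_K)\ge c\|u_K\|$. Now use (6).

(b) Let $h_t(y)=b_t(w_t+y)-b_t(w_t)$. The selection rule and the inequality $b_t\ge F$ give, for every $y$,
$$v_{t-1}-v_t\ge h_t(w_{t-1}-w_t)+\eta d_t,\qquad d_t\ge F(w_t+y)-F(w_t)-h_t(y).$$
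Suppose $R$ is a quadratic form with $h_t(s)-\eta h_t(y)\ge R(s,y)$ for all $t,s,y$. Consider a blow-up, and put $s_i=u_{i-1}-u_i$. We combine the two inequalities, sum over $K$ steps, rescale, and pass to the limit. Using $F(w_t)\le v_t\le E_t$, (2) and (6), we obtain, for any vectors $y_i$,
$$-\langle g,u_K\rangle+O_x(1)\ge\sum_{i=1}^K\Big[R(s_i,y_i)+\eta\langle\nabla Q(u_i),y_i\rangle+\tfrac\eta2\langle y_i,Hy_i\rangle\Big]. \tag{8}$$
Take $R=\frac m2\|s\|^2-\frac{\eta M}2\|y\|^2$ and $y_i=g/M$. Each summand equals $\frac m2\|s_i\|^2+\frac\eta{2M}$, which is at least $\sqrt{\eta m/M}\,\|s_i\|$. This proves (b).

(c) We need a better form $R$. Write $h_t=\frac M2\|\cdot\|^2-(M-m)\psi$, where $\psi$ is convex with $1$-Lipschitz gradient, $\psi(0)=0$ and $\nabla\psi(0)=0$. If $M=m$, take $\psi=0$. Every convex function with $1$-Lipschitz gradient satisfies
$$\psi(z')\ge\psi(z)+\langle\nabla\psi(z),z'-z\rangle+\tfrac12\|\nabla\psi(z')-\nabla\psi(z)\|^2$$
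(Nesterov, 2004, Theorem 2.1.5). With $p=\nabla\psi(s)$ and $q=\nabla\psi(y)$, three instances are
$$\begin{aligned}\psi(s)&\le\langle p,s\rangle-\tfrac12\|p\|^2,\\ \psi(s)-\psi(y)&\le\langle p,s-y\rangle-\tfrac12\|p-q\|^2,\\ -\psi(y)&\le-\tfrac12\|q\|^2.\end{aligned}$$
Add them with weights $\rho$, $1-\rho$ and $\rho(1-\rho)$. Since $\|p-q\|^2+\rho\|q\|^2\ge\frac\rho{1+\rho}\|p\|^2$, we get
$$\psi(s)-\eta\psi(y)\le\langle p,s-(1-\rho)y\rangle-\frac{\rho}{1+\rho}\|p\|^2\le\frac{1+\rho}{4\rho}\|s-(1-\rho)y\|^2.$$
So (8) holds with
$$R(s,y)=\frac M2\big(\|s\|^2-\eta\|y\|^2\big)-\frac{(M-m)(1+\rho)}{4\rho}\|s-(1-\rho)y\|^2.$$

Put $D=M-m+\rho(M+m)$ and $\lambda=(M-m)/D\in[0,1)$. Choose $y_i=\lambda s_i+2\rho g/D$. Expanding, with $\|g\|=1$, gives
$$R(s_i,y_i)+\eta\langle g,y_i\rangle=\frac{\rho mM}D\|s_i\|^2+\frac{\rho\eta}D+\eta\lambda\langle g,s_i\rangle.$$
Let $\xi_i=\xi(u_i)$. Since $Hg=0$ and $\xi_{i-1}-\xi_i=(I-P)s_i$, the rest of the $i$-th summand in (8) equals
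$$\frac{\eta\lambda}2\big(\langle\xi_{i-1},H\xi_{i-1}\rangle-\langle\xi_i,H\xi_i\rangle\big)-\frac{\eta\lambda(1-\lambda)}2\langle s_i,Hs_i\rangle.$$
The first term telescopes to $O_x(1)$. For the second, $\langle s_i,Hs_i\rangle\le m\|(I-P)s_i\|^2$, and
$$\frac{\eta\lambda(1-\lambda)m}2\le\frac{\rho m(M+m)}{2D}\le\frac{\rho mM}D.$$
It is therefore absorbed by the part of $\frac{\rho mM}{D}\|s_i\|^2$ that comes from $(I-P)s_i$. Since $\sum_is_i=-u_K$, (8) yields
$$-(1-\eta\lambda)\langle g,u_K\rangle+O_x(1)\ge\frac\rho D\sum_{i=1}^K\big(mM\|Ps_i\|^2+\eta\big)\ge\frac{2\rho\sqrt{\eta mM}}D\|Pu_K\|.$$
Finally, $1-\eta\lambda=\rho\,[M(1+\rho)+m(1-\rho)]/D$. Thus (7) holds with
$$c=\frac{2\sqrt{\eta mM}}{M(1+\rho)+m(1-\rho)}=c(\kappa_\eta).\qquad∎$$

### A.4 From Sequences to Curves

An oriented segment $[p,q]$ with $p\ne q$ is *$(c,\varepsilon)$-good* for $F$ if, at each of its points, $\nabla F\ne0$ and
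$$\begin{gathered}\langle\nabla F,p-q\rangle\ge c\|\nabla F\|\,\|p-q\|,\\ \|\nabla^2F\,(p-q)\|\le\varepsilon\|p-q\|,\qquad\|\nabla^2F\,\nabla F\|\le\varepsilon\|\nabla F\|.\end{gathered}\tag{9}$$
The first inequality is steepness. The other two will be used in Appendix B.

Goodness is invariant under the rescaling (3). It is also stable. If $[p,q]$ is $(c,\varepsilon)$-good for $Q$, and $p_n\to p$ and $q_n\to q$, then for any $c'<c$ and $\varepsilon'>\varepsilon$ the segment $[p_n,q_n]$ is eventually $(c',\varepsilon')$-good for $F_n$.

**Lemma 4.** *Suppose a descent sequence of infinite length is $c$-aligned. For any $c'\in(0,c)$ and $\varepsilon>0$, there is a polygonal curve of infinite length, with limit set $\Omega$, all of whose segments are $(c',\varepsilon)$-good.*

*Proof.* Fix $c'<c_3<c_2<c_1<c$. The rank of the Hessian may vary over $\Omega$, so we build local polygons and then connect them.

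*Step 1: local polygons.* For $x\in\Omega$, let $\pi_x(w)=w-H_x^+\nabla F(w)$. In a blow-up at $x$, the rescaled points $\pi_x(w_{t_n+i})$ converge to $u_i-\xi(u_i)=Pu_i-H^+a$. On the segment joining the points with indices $0$ and $K$, we have $\nabla Q=g\in\ker H$, and the displacement is $Pu_K\in\ker H$.

By (6) and (7), there is $K_x$ such that, for $K=K_x$, this segment is $((c+c_1)/2,0)$-good in every blow-up at $x$. Hence there is an open ball $U_x$ centered at $x$ such that
$$[\pi_x(w_t),\pi_x(w_{t+K_x})]\text{ is $(c_1,\varepsilon/2)$-good for all large $t$ with }w_t\in U_x. \tag{10}$$
Otherwise a sequence of exceptions approaching $x$ would produce a blow-up that contradicts stability.

Let $U_x'$ be the concentric open ball of half the radius, and $U_x''$ the concentric closed ball of three quarters of the radius. Choose a finite set $X\subset\Omega$ such that the balls $U_x'$, $x\in X$, cover $\Omega$.

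*Step 2: transitions.* We claim that there is $J$ with the following property. For $x,y\in X$ and all large $t$ with $w_t\in U_x''\cap U_y''$, there are $j\in\{1,\dots,J\}$ and a $(c',\varepsilon)$-good polygon from $\pi_x(w_t)$ to $\pi_y(w_{t+j})$ whose length $\mathcal L$ satisfies
$$\frac1J\sum_{i=0}^{j-1}\|w_{t+i+1}-w_{t+i}\|\le\mathcal L\le J\sigma_t. \tag{11}$$

Suppose not. Then, for some pair $x,y$, there are times $t_n\ge n$ at which the property fails with $J=n$. Along a subsequence, $w_{t_n}\to z\in\Omega\cap U_x\cap U_y$, and we obtain a blow-up at $z$. In the rest of this step, $H,P,Q,g,\xi$ refer to that blow-up.

The rescaled points $\pi_x(w_{t_n+i})$ and $\pi_y(w_{t_n+i})$ converge to
$$p_i=u_i-H_x^+\nabla Q(u_i),\qquad q_i=u_i-H_y^+\nabla Q(u_i).$$
Both stay within bounded distance of $u_i$. Let $\Gamma_x$ be the polygon with vertices $p_0,p_{K_x},p_{2K_x},\dots$, and let $\Gamma_y$ have vertices $q_0,q_{K_y},q_{2K_y},\dots$. Their segments have bounded length, and $\nabla Q$ and $\xi$ are bounded on them. By (10), they satisfy (9) for $Q$ with parameters $(c_1,\varepsilon/2)$. By (6), both have infinite length.

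On an initial part of either polygon of length $\ell$, steepness and (4) give
$$c_1\int_0^\ell\|\nabla Q\|\le\text{decrease of }Q\le\ell+O(1).$$
So both polygons contain points, arbitrarily far along, where $\|\nabla Q\|\le1/c_2$. Fix such a point $p\in\Gamma_x$, and let $q\in\Gamma_y$ be another, to be chosen below. For $T>0$ put
$$p'=p-\xi(p)-Tg,\qquad q'=q-\xi(q)+Tg.$$

On $[p,p']$ we have $\nabla Q=g+\mu H\xi(p)$ with $\mu\in[0,1]$. The two terms are orthogonal, so $1\le\|\nabla Q\|\le1/c_2$ and
$$\|H\nabla Q\|=\mu\|H\nabla Q(p)\|\le\tfrac\varepsilon2\mu\|\nabla Q(p)\|\le\tfrac\varepsilon2\|\nabla Q\|.$$
Moreover,
$$\langle\nabla Q,p-p'\rangle=T+O(1),\qquad\|p-p'\|=T+O(1),\qquad H(p-p')=O(1).$$
Thus $[p,p']$ is $(c_3,\varepsilon/2)$-good for large $T$. The same argument applies to $[q',q]$, with $T$ independent of $q$ because $\|\xi(q)\|\le\|H^+\|/c_2$. Fix such a $T$.

On $[p',q']$ we have $\nabla Q=g$, and $q'-p'\in\ker H$ by (4). If $q$ lies on $[q_i,q_{i+K_y}]$, then $q'-p'=Pu_i+O(1)$, uniformly in $i$. By (6) and (7), $[p',q']$ is $(c_3,0)$-good when $q$ is far enough along. Fix such a $q$.

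We now return to $F_n$. The polygons supplied by (10) contain points $p^{(n)}\to p$ and $q^{(n)}\to q$ in rescaled coordinates. Follow the first polygon to $p^{(n)}$, go through $p'$ and $q'$ to $q^{(n)}$, and finish the current segment of the second polygon. By stability, this path is $(c',\varepsilon)$-good for large $n$. It ends at $\pi_y(w_{t_n+j})$ with $j=i+K_y$ fixed, and its rescaled length has a finite positive limit. Since $r_n\le C_0\sigma_{t_n}$, it satisfies (11) with $J=n$ for large $n$. This contradiction proves the claim.

*Step 3: concatenation.* For all large $t$, the point $w_t$ lies in some $U_x'$ with $x\in X$. Start from a large $t_0$ and $x_0\in X$ with $w_{t_0}\in U_{x_0}'$. Given $w_{t_k}\in U_{x_k}''$, choose $x_{k+1}\in X$ with $w_{t_k}\in U_{x_{k+1}}'$. Step 2 connects $\pi_{x_k}(w_{t_k})$ to $\pi_{x_{k+1}}(w_{t_{k+1}})$, where $1\le t_{k+1}-t_k\le J$. The steps of the sequence tend to zero, so $w_{t_{k+1}}\in U_{x_{k+1}}''$ if $t_0$ was large enough, and the construction continues.

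By (11), the concatenated curve has infinite length. Its $k$-th piece and the iterates $w_t$ with $t_k\le t\le t_{k+1}$ all lie within $o(1)$ of $w_{t_k}$. Its limit set is therefore $\Omega$. ∎

**Proof of Theorem 1.** By Lemma 1, $d_t\to0$ and every limit point is stationary. A run with $\eta=1$ is also a run for every smaller $\eta$, and both hypotheses are strict inequalities. We may therefore assume $\eta<1$.

Suppose a run has no limit. Then it has infinite length, and $\Omega$ has more than one point. Put $\kappa=\kappa_\eta$ in case (i) and $\kappa=4M/(\eta m)$ in case (ii). By Lemma 3 the run is $c(\kappa)$-aligned, where in case (ii) we use $c(\kappa)\le2/\sqrt\kappa=\sqrt{\eta m/M}$. For each $\kappa'>\kappa$, Lemma 4 gives a $c(\kappa')$-steep curve of infinite length with limit set $\Omega$. Hence $\kappa^*\le\kappa$, a contradiction. ∎

## B Proof of Non-Convergence

**Proof of Theorem 2.** Steep curves in $\mathbb R$ are monotone and bounded, so $\kappa^*<\infty$ forces $d\ge2$. If $\eta=1$, let $\eta_1=1$. Otherwise choose $\eta_1\in(\eta,1)$ with $\kappa_{\eta_1}>\kappa^*$. In this proof we write
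$$\rho=\sqrt{1-\eta_1},\qquad\kappa=\kappa_{\eta_1}>1,\qquad c=c(\kappa),\qquad\|z\|_{B^{-1}}^2=\langle z,B^{-1}z\rangle.$$

*Step 1: the curve.* Since $\kappa>\kappa^*$, there is a $c_0$-steep curve with $c_0>c$ that has no limit. Let $\Omega$ be its limit set, and fix $c'\in(c,c_0)$. For any $\varepsilon>0$, Lemmas 1(b), 3(a) and 4 give a $(c',\varepsilon)$-good polygonal curve $\gamma$ of infinite length with limit set $\Omega$. Parametrize it by arc length. We will take $\varepsilon$ small.

*Step 2: the Hessians.* We claim that there are constants $\alpha,\delta>0$ and $\zeta\ge0$, depending only on $m,M,\eta_1$, with the following property. If $\|g\|=1$, $\langle g,s\rangle=\alpha$ and $\|s\|\le\alpha/c$, then some symmetric $B$ with $I/M\preceq B\preceq I/m$ satisfies
$$Bg=\delta g+\zeta(s-\alpha g),\qquad\|s-Bg\|_{B^{-1}}^2\le\rho^2\delta. \tag{12}$$
In particular, $\|Bg\|_{B^{-1}}^2=\langle g,Bg\rangle=\delta$.

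To prove this, choose $\chi\in(0,\pi/4)$ with $\cot^2\chi=\kappa$. For a unit vector $e\perp g$, set $n=g\sin\chi+e\cos\chi$ and $n'=g\cos\chi-e\sin\chi$. Define
$$B_e=\frac{nn^\top}m+\frac{I-nn^\top}M,\qquad s_e=\frac{(1+\rho)\sin\chi}m\,n+\frac{(1-\rho)\cos\chi}M\,n'.$$
With $\delta=\frac{\sin^2\chi}m+\frac{\cos^2\chi}M$ and $\delta'=(\frac1m-\frac1M)\sin\chi\cos\chi$, we have
$$B_eg=\delta g+\delta'e,\qquad\|s_e-B_eg\|^2_{B_e^{-1}}=\rho^2\delta.$$
Since $(1+\rho)/m=\kappa(1-\rho)/M$, we also have
$$s_e=\alpha g+\alpha'e,\qquad\alpha=\frac{2(1-\rho)\cos^2\chi}M,\qquad\alpha'=\frac{\kappa-1}{2\sqrt\kappa}\,\alpha,$$
so $\|s_e\|=\alpha/c$.

Any $s$ as in the claim is therefore a convex combination of $s_e$ and $s_{-e}$ for some $e$. Let $B$ be the same combination of $B_e$ and $B_{-e}$. The identity in (12) holds with $\zeta=\delta'/\alpha'$. The inequality follows from joint convexity of
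$$(z,B)\mapsto\|z\|_{B^{-1}}^2=\sup_y\big(2\langle z,y\rangle-\langle y,By\rangle\big).$$

*Step 3: the bounds.* Start from $p_0=\gamma(\ell_0)$ with $\ell_0$ large. Given $p_{t-1}=\gamma(\ell_{t-1})$, put
$$G_t=\nabla F(p_{t-1}),\qquad r_t=\|G_t\|,\qquad g_t=G_t/r_t.$$
On the next arc of length $\alpha r_t/c$, (9) gives $\|\nabla F-G_t\|\le\varepsilon\alpha r_t/c$. If $2\varepsilon\alpha/c\le c'-c$, it follows that $-\langle g_t,\gamma'\rangle\ge c$ on this arc. So the arc contains a point $p_t=\gamma(\ell_t)$ for which $S_t=p_{t-1}-p_t$ satisfies
$$\langle g_t,S_t\rangle=\alpha r_t,\qquad\|S_t\|\le\alpha r_t/c.$$
We have $\alpha r_t\le\ell_t-\ell_{t-1}\le\alpha r_t/c$. Since $\nabla F\circ\gamma$ never vanishes, $\ell_t\to\infty$. Consequently $r_t\to0$, $\sum_tr_t=\infty$, and $(p_t)$ has limit set $\Omega$.

Let $B_t$ be given by Step 2 for the pair $(g_t,S_t/r_t)$. Define
$$y_t=p_t+B_tG_t,\qquad b_t(w)=F(y_t)+\langle\nabla F(y_t),w-y_t\rangle+\tfrac12\|w-y_t\|^2_{B_t^{-1}}.$$
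Because $\nabla^2F\preceq mI\preceq B_t^{-1}\preceq MI$, each $b_t$ is an admissible upper bound. Its minimizer is $w_t=y_t-B_t\nabla F(y_t)$. Set $w_0=y_1$, so that $b_1(w_0)=v_0$. It remains to check that $b_{t+1}(w_t)\le v_t$ for $t\ge1$, which means
$$b_{t+1}(w_t)-F(w_t)\le(1-\eta)d_t. \tag{13}$$

*Step 4: validity.* If $\eta=1$, then (12) gives $B_tG_t=S_t$. Hence $y_t=p_{t-1}$ and $w_t=p_t=y_{t+1}$, and (13) holds.

Now let $\eta<1$. The implied constants below depend only on $m,M,\eta_1$ and a bound on $\|\nabla^2F\|$ within distance $1$ of $\Omega$. In particular, they do not depend on $t$ or $\varepsilon$.

We have $G_{t+1}=G_t+O(\varepsilon r_t)$. The arc from $p_{t-1}$ to $p_{t+1}$ and the points $y_t,y_{t+1},w_t$ lie in a ball of radius $O(r_t)$ about $p_t$. Put $H_t=\nabla^2F(p_t)$. By uniform continuity, we can take $\ell_0$ so large that $\|\nabla^2F-H_t\|\le\varepsilon$ on this ball for every $t$.

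Then (9) gives $H_tz=O(\varepsilon r_t)$ for each $z\in\{G_t,G_{t+1},S_t,S_{t+1}\}$. By the identity in (12), the same holds for $z=B_tG_t$ and $z=B_{t+1}G_{t+1}$. It follows that $\nabla F(y_t)=G_t+O(\varepsilon r_t)$, and so $w_t=p_t+O(\varepsilon r_t)$. Therefore
$$w_t-y_t=-B_tG_t+O(\varepsilon r_t),\qquad w_t-y_{t+1}=S_{t+1}-B_{t+1}G_{t+1}+O(\varepsilon r_t).$$
The matrix $H_t$ maps both vectors to $O(\varepsilon r_t)$. Taylor's formula for $F$ at $y_j$ now gives
$$b_j(w_t)-F(w_t)=\tfrac12\|w_t-y_j\|^2_{B_j^{-1}}+O(\varepsilon r_t^2),\qquad j\in\{t,t+1\}.$$
By (12),
$$d_t=\Big(\frac\delta2+O(\varepsilon)\Big)r_t^2,\qquad b_{t+1}(w_t)-F(w_t)\le\Big(\frac{(1-\eta_1)\delta}2+O(\varepsilon)\Big)r_t^2.$$
Since $\eta_1>\eta$, inequality (13) holds for all $t$ once $\varepsilon$ is small enough.

In both cases we have an $(m,M,\eta)$-run with quadratic bounds and $w_t=p_t+O(\varepsilon r_t)$. For small $\varepsilon$ it has infinite length. Its limit set is $\Omega$, so it does not converge. ∎
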